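# Near-Oracle Smoothing and Filtering for Slowly Varying Sparse Regression with Gaussian Coefficients and Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Digalakis, Li and Skali Lami fit a sparse regression at each of the $T$ vertices of a graph, with coefficients and supports that change slowly along the edges. We study the Gaussian model that their objective encodes, with known variance parameters and an unknown, worst-case support pattern. We give a polynomial-time algorithm whose prediction risk approaches that of an oracle told the support at every vertex. No condition is placed on the fixed design matrices, and one observation per vertex suffices.

Let $H$ be the description length of the support pattern, $N$ the number of observations per vertex, $K_{\rm L}$ the local sparsity, and $\kappa$ a bound on the condition number of the smoothing penalty. On every connected graph, the excess risk is at most $\epsilon T+\mathrm{poly}(N,K_{\rm L},\kappa,1/\epsilon)H$ times the noise variance. On chains and grids, the risk is $1+\epsilon$ times the oracle's, plus an explicit term linear in $H$. On chains, a causal version competes in the same way with the Kalman filter that knows the supports. For designs in general position, small noise and $T$ large relative to $H$, the supports at most vertices are recovered exactly from $K_{\rm L}+1$ observations each.

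## 1. Introduction

Slowly varying regression under sparsity (Bertsimas et al. 2021) is meant for settings in which no single time period or location has enough data for its own model. If the relevant features were known, one linear system would pool the data optimally. Finding them is NP-hard, so Bertsimas et al. use a cutting plane method with no polynomial bound on its running time. Convex alternatives are fast, but their guarantees weaken with correlated features or a high signal-to-noise ratio.

We ask how much accuracy must be lost by an efficient method that does not know the supports. If the coefficients fluctuate as the smoothing penalty presumes, and the supports change rarely, then the loss per vertex vanishes, uniformly over all designs.

### 1.1. Slowly Varying Regression: A Statistical Formulation

Let $G=([T],E)$ be a connected graph with $T\ge2$, Laplacian $\mathcal L$ and maximum degree $d_{\max}$. Vertex $t$ has a design $X^t\in\mathbb R^{N\times D}$, with columns $x^t_j$, and a response $y^t\in\mathbb R^N$. Bertsimas et al. minimize

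$$\sum_t\|y^t-X^t\beta^t\|^2+\lambda_\beta\sum_t\|\beta^t\|^2+\lambda_\delta\sum_{(s,t)\in E}\|\beta^t-\beta^s\|^2 \tag{1}$$

over coefficients supported on sets $S_t$ that obey three budgets, where $1\le K_{\rm L}\le D$:

$$|S_t|\le K_{\rm L},\qquad \Big|\bigcup_t S_t\Big|\le K_{\rm G},\qquad \sum_{(s,t)\in E}|S_s\triangle S_t|\le K_{\rm C}. \tag{2}$$

Such a pattern can be described in $O(H)$ bits, where

$$H=K_{\rm G}\log D+(K_{\rm L}+K_{\rm C})\log(2T).$$

**The model.** Fix arbitrary designs and arbitrary supports satisfying (2). For $\lambda\ge0$, put

$$Q=I+\lambda\mathcal L,\qquad \kappa=1+2\lambda d_{\max},\qquad V_j=\{t:j\in S_t\},$$

so that $I\preceq Q\preceq\kappa I$. Independently for each feature $j$, the vector $(\beta^t_j)_{t\in V_j}$ has law $\mathcal N(0,\nu^2(Q_{V_jV_j})^{-1})$, and $\beta_j^t=0$ elsewhere. We observe

$$y^t=f^t+\xi^t,\qquad f^t=X^t\beta^t,$$

with independent noise $\xi^t\sim\mathcal N(0,\sigma^2I)$. There is one realization of the coefficient field, and it is strongly dependent when $\lambda$ is large.

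**The oracle.** Take $\lambda_\beta=\sigma^2/\nu^2$ and $\lambda_\delta=\lambda\lambda_\beta$. The minimizer of (1) on the true supports is then $\beta^*=\mathbb E[\beta\mid y]$. Define

$$\mathcal R(\hat\beta)=\mathbb E\sum_t\|X^t(\hat\beta^t-\beta^t)\|^2,\qquad R^*=\mathcal R(\beta^*).$$

No estimator has risk below $R^*$. On a chain, $\beta^*$ is the Kalman smoother that knows the supports. We write $R^*_{\rm filt}$ for the risk of the corresponding filter $\mathbb E[\beta^t\mid y^1,\dots,y^t]$.

Our algorithms receive the data, $G$, $\sigma$, $\nu$, $\lambda$ and $K_{\rm L}$. They need neither $K_{\rm G}$ nor $K_{\rm C}$. *Polynomial time* means a number of arithmetic operations polynomial in $T$, $N$, $D$ and $\log(2+\nu\max_t\|X^t\|/\sigma)$.

### 1.2. Contributions and Outline

The following results hold in this model and are attained in polynomial time.

- **Arbitrary graphs (Theorem 2).** For every $\epsilon\in(0,1]$,
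$$\mathcal R(\hat\beta)\le R^*+\sigma^2\big(\epsilon T+\mathrm{poly}(N,K_{\rm L},\kappa,1/\epsilon)\,H\big).$$
The excess involves neither the designs nor the signal-to-noise ratio. For fixed $N$, $K_{\rm L}$ and $\kappa$, it can be made $o(\sigma^2T)$ whenever $K_{\rm G}\log D+K_{\rm C}\log T=o(T)$.

- **Temporal and spatial graphs (Theorem 3).** On a $p$-dimensional grid, the risk is at most $(1+\epsilon)R^*+\sigma^2H\cdot\tilde O(\kappa^{p/2}(N+K_{\rm L})+1/\epsilon)$. On a chain, a causal estimator has risk at most $(1+\epsilon)R^*_{\rm filt}+\sigma^2H\cdot\tilde O(\kappa(N+K_{\rm L}+1/\epsilon))$. Here $\tilde O$ hides logarithmic factors.

- **Exact recovery (Theorem 2).** Suppose that every $K_{\rm L}+1$ columns of each design are independent and the noise is small enough. Then $S_t$ is recovered at all but $\epsilon T+\mathrm{poly}(K_{\rm L},\kappa,1/\epsilon)H$ vertices in expectation. This permits $N=K_{\rm L}+1$.

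Section 2 recasts support selection as covariance estimation, and Section 3 explains why this helps. Section 4 gives an online algorithm for the covariance problem. Section 5 applies it to general graphs, and Section 6 to chains and grids. Appendix A contains the proofs.

### 1.3. Relevant Literature: Slowly Varying Regression

The Kalman filter that knows the supports has been a benchmark for dynamic sparse estimation since Vaswani (2008). The guarantees surveyed by Vaswani and Zhan (2016) use conditions of restricted isometry type. Ziniel and Schniter (2013) come close to the oracle smoother in simulations with random designs. Klopp and Pensky (2015) obtain minimax rates for sparse varying-coefficient models under eigenvalue conditions.

More is known when the support is the same everywhere. Lounici et al. (2011) analyze the group lasso under a restricted eigenvalue condition. Exact recovery from $K_{\rm L}+1$ observations per task is possible with a common design and coefficients of full rank (Feng and Bresler 1996), or with many independent Gaussian designs (Baron et al. 2009). For different deterministic designs, the closest work is Heckel and Bölcskei (2012), which requires an averaged incoherence condition.

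We know of no published polynomial-time guarantee for dependent coefficients and changing supports whose excess risk is uniform over designs and noise levels.

### 1.4. Relevant Literature: Sparse Regression on Arbitrary Designs

Worst-case sparse regression is hard (Natarajan 1995, Zhang et al. 2014). Chandrasekaran et al. (2025) handle arbitrary designs when the support is uniformly random. Here the supports are worst-case and the coefficients are random.

Our method builds on several earlier ideas.

- Selecting features through their variances is the principle of sparse Bayesian learning (Tipping 2001, Wipf and Rao 2007) and of Balasubramanian et al. (2013).
- Our update is of the Winnow type (Littlestone 1988), with the mixing of past weights due to Bousquet and Warmuth (2002).
- We linearize the graph as in Herbster et al. (2008).
- The rescaling in Lemma 2 is related to the reweighting of leverage scores in Cohen et al. (2015).

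The main new steps are the progress inequality in Lemma 3 and its use on a single dependent field.

## 2. A Covariance Reformulation

Write $k=K_{\rm L}$. Except in the statements of Theorems 2 and 3, we rescale the data so that $\sigma=\nu=1$. The letter $C$ denotes absolute constants.

Let $\Gamma=Q^{-1}$ and let $W$ be a set of at most $r$ vertices. Let $X_j$ be the block-diagonal matrix with blocks $x_j^t$, $t\in W$, and set

$$M_j=X_j\Gamma_{WW}X_j^\top. \tag{3}$$

If the support equals $S$ on a large neighborhood of $W$, then $y_W$ has covariance close to

$$A^\circ=I+\sum_{j\in S}M_j.$$

We relax the indicator of $S$ to a vector $z\ge0$ and use

$$A=I+\sum_jz_jM_j,\qquad \hat\beta_{W,j}=z_j\Gamma_{WW}X_j^\top A^{-1}y_W. \tag{4}$$

The fitted values are $(I-A^{-1})y_W$. For one vertex and $\lambda=0$, this is the relaxed solution of Bertsimas et al.

Until Section 5, the $M_j$ may be any positive semidefinite matrices of rank at most $r$. Under covariance $A^\circ$, the oracle risk is $R(A^\circ)=\operatorname{tr}(I-(A^\circ)^{-1})$. If $\omega_1,\omega_2,\dots$ are the eigenvalues of $\Omega=A^{-1/2}A^\circ A^{-1/2}$, define

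$$\rho(A,A^\circ)=\sum_l\min\{(\omega_l-1)^2,\,|\omega_l-1|\}.$$

**Lemma 1.** *If $A,A^\circ\succeq I$ and $y\sim\mathcal N(0,A^\circ)$, then $\mathbb E\|(A^{-1}-(A^\circ)^{-1})y\|^2\le\rho(A,A^\circ)$.*

The matrices $M_j$ can have wildly different scales, so a feature with tiny weight can dominate $A$. We therefore damp each weight according to its leverage. Fix $c_0=10^5$.

**Lemma 2.** *Given $w\in\mathbb R^D_{>0}$, there is $a\in(0,1]^D$ such that, with $z_j=a_jw_j$ and $\ell_j=a_j\operatorname{tr}(A^{-1}M_j)$,*

$$\ell_j\le2c_0r\ \text{ for all }j,\qquad \ell_j\ge c_0r\ \text{ whenever }a_j<1. \tag{5}$$

*It can be found with at most $\sum_j\lceil\log_2(1+\operatorname{tr}M_j)\rceil$ doublings of single coordinates.*

## 3. Discussion of the Relaxation

The analogue of the convex objective of Bertsimas et al. is $y^\top A^{-1}y$. We add $\log\det A$, which gives the Gaussian likelihood and destroys convexity. However, the expected derivative of the sum in the direction of the true support is

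$$-\|\Omega-I\|_F^2.$$

Every incorrect covariance therefore has a descent direction, whatever the design. The difficulty is to follow that direction using one noisy observation at a time, when the gradients are unbounded. Lemma 3 shows that damping and clipping preserve enough of the descent.

**Exact minimization of (1) can miss the oracle.** Take a chain with $N=1$, $D=2$, $\lambda=0$, $K_{\rm L}=K_{\rm G}=1$ and $K_{\rm C}=0$. Let feature 1 be active everywhere. Fix an integer $m\ge2$ and a large $b$. Put $\theta_t=b^2$ if $m$ divides $t$, and $\theta_t=1$ otherwise. With bars denoting averages over a period, choose

$$1+(x_1^t)^2=\theta_t,\qquad 1+(x_2^t)^2=c\sqrt{\theta_t},\qquad c=\bar\theta\big/\overline{\sqrt\theta}.$$

The two features have equal mean squares. With the model's penalties, the minimum of (1) using feature $j$ is $\sum_t(y^t)^2/(1+(x_j^t)^2)$. Divided by $T$, this tends to $1$ for $j=1$ and to $(\overline{\sqrt\theta})^2/\bar\theta<1$ for $j=2$.

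The exact optimum thus selects feature 2 with probability tending to one. It then predicts $(1-1/c)y^t$ at vertices with no signal. For large $b$ and $T$ its risk exceeds $T/4$, whereas $R^*\le T/m$.

**Some assumption on the coefficients is needed.** We use a standard Vandermonde reduction (see Khachiyan 1995). Given distinct integers $n_j$ and a target $b$, take columns $(1,n_j,\dots,n_j^k)^\top$ and response $(0,\dots,0,1,b)^\top$. For $|S|=k$, the coefficient vector of $\prod_{j\in S}(x-n_j)$ is normal to the span of the columns in $S$. The response lies in that span exactly when $\sum_{j\in S}n_j=b$.

Repeat this instance at every vertex. With constant worst-case coefficients, noiseless recovery at $N=k+1$ is then NP-hard even at one vertex.

## 4. A Multiplicative Tracking Algorithm

We now consider $n\le T$ rounds. Each round has its own matrices $M_j$, hidden support $S^{(i)}$ and covariance $A_i^\circ$.

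> **Algorithm 1** (parameters $k,r,L,T$). Start from $v^0=(1/D,\dots,1/D)$. In round $i$:
>
> 1. Set $w=\frac{T}{T+1}v^{i-1}+\frac1{(T+1)i}\sum_{l=0}^{i-1}v^l$.
> 2. Receive $M_1,\dots,M_D$. Compute $a,z,\ell$ by Lemma 2, and announce $z$ and $A_i=A$.
> 3. Receive $y$. Put $q_j=a_j\,y^\top A^{-1}M_jA^{-1}y$, $\ \bar q=\sum_jw_jq_j$, and
> $$g_j=\min\Big\{\frac{q_j}{\max(L,\bar q)},\,200\Big\}-\frac{\ell_j}L.$$
> 4. Set $v^i_j=w_j(1+g_j/400)$. If $\|v^i\|_1>k$, rescale so that $\|v^i\|_1=k$.

Throughout, $\alpha\in(0,1]$ is a tolerance and, for a large absolute constant $C_0$,

$$L\ge C_0\,rk\log(2rk/\alpha). \tag{6}$$

The *progress* of a round with support $S$ is

$$\Pi=\min\Big\{200,\ \ 400\sum_{j\in S}\log(1+g_j/400)-\sum_jw_jg_j\Big\}.$$

An inaccurate covariance forces progress in expectation.

**Lemma 3.** *Let $|S|\le k$ and $\|w\|_1\le k$. Then $-3\le\Pi\le200$ for every $y$. If $y\sim\mathcal N(0,A^\circ)$, then*

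$$L\,\mathbb E\Pi\ \ge\ \tfrac1{200}\min\{\rho(A,A^\circ),L\}-R(A^\circ)/L-\alpha.$$

On the other hand, total progress is limited by the description length of the supports. Assume, with $S^{(0)}=\emptyset$, that

$$|S^{(i)}|\le k,\qquad\Big|\bigcup_iS^{(i)}\Big|\le K_{\rm G},\qquad\sum_i|S^{(i)}\setminus S^{(i-1)}|\le K_{\rm L}+K_{\rm C}. \tag{7}$$

**Lemma 4.** *Under (7), $\sum_i\Pi_i\le CH$ for every sequence of observations.*

**Theorem 1.** *Suppose that (6) and (7) hold, and that the matrices and support of each round are determined by the past. Let $\mathrm{tv}_i$ be the total variation distance between $\mathcal N(0,A_i^\circ)$ and the conditional law of the $i$th observation given the past. Then*

$$\sum_i\mathbb E\min\{\rho(A_i,A_i^\circ),L\}\le C\Big(LH+\sum_i\mathbb E\big[R(A_i^\circ)/L+\alpha+L\,\mathrm{tv}_i\big]\Big).$$

## 5. Estimation over an Arbitrary Similarity Graph

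Let $\Gamma^j$ be $(Q_{V_jV_j})^{-1}$ padded with zeros. The Neumann series gives

$$\Gamma_{ts}=\sum_{\text{walks }t=t_0\sim\dots\sim t_n=s}\lambda^n\prod_{l=0}^nQ_{t_lt_l}^{-1}, \tag{8}$$

and $\Gamma^j_{ts}$ is the same sum over walks inside $V_j$. Together with $Q\mathbf1=\mathbf1$ and the Schur complement formula, this yields

$$0\le\Gamma^j_{ts}\le\Gamma_{ts},\qquad\sum_s\Gamma_{ts}=1,\qquad\kappa^{-1}I\preceq\Gamma^j_{V_jV_j}\preceq\Gamma_{V_jV_j}\preceq I. \tag{9}$$

The next lemma bounds the value of distant data in terms of the graph alone.

**Lemma 5.** *For all designs and all $t\in W\subseteq O\subseteq[T]$,*

$$\mathbb E\big\|\mathbb E[f^t\mid y_O]-\mathbb E[f^t\mid y_W]\big\|^2\le k\kappa^2\sum_{s\in O\setminus W}\Gamma_{ts}^2.$$

A *window system* consists of sets $U_i\subseteq W_i\subseteq O_i$ with the following structure.

- The *cores* $U_i$ partition $[T]$, and the *windows* satisfy $|W_i|\le r$. The set $O_i$ is the data available to the oracle.
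- Each core has an anchor $t_i$. Indices follow the order in which a depth-first search of $G$ reaches the anchors.
- The windows have $\chi$ colors, and windows of one color are disjoint. We write $W_i^-$ for the union of the earlier windows with the color of $W_i$.

> **Algorithm 2.** Run one copy of Algorithm 1 for each color. Its rounds are the windows of that color, with matrices (3) and observations $y_{W_i}$. On $U_i$, output the coefficients (4), with fitted values $\hat f_{U_i}$.
>
> *Clipped version.* On each core, move the coefficients along the segment toward a least-squares solution until the fitted values are within $\sqrt L$ of the least-squares fit.

Let $A_i^\circ$ correspond to the support $S_{t_i}$. Set $\delta_i=1$ if the support is not constant on $W_i$. Otherwise set

$$\delta_i=\min\big\{1,\ \kappa\gamma_i+\kappa\sqrt k\,\|\Gamma_{W_iW_i^-}\|_F\big\},\qquad\gamma_i=\sum_{j\in S_{t_i}}\sum_{t\in W_i}(\Gamma-\Gamma^j)_{tt}.$$

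The two terms measure the effect of support changes and the dependence on earlier windows. Finally, put

$$\mathcal B=\chi LH+\sum_i\Big(R(A_i^\circ)/L+\alpha+L\delta_i+k\kappa^2\|\Gamma_{U_i,\,O_i\setminus W_i}\|_F^2\Big).$$

**Proposition 1.** *Under (6), both*

$$\sum_i\mathbb E\min\{\rho(A_i,A_i^\circ),L\}\quad\text{and}\quad\sum_i\mathbb E\min\big\{\|\hat f_{U_i}-\mathbb E[f_{U_i}\mid y_{O_i}]\|^2,L\big\}$$

*are at most $C\mathcal B$. If $L\ge4N\max_i|U_i|$, the clipped version satisfies the second bound without the truncation at $L$.*

Balls in the graph can be exponentially large, so they make poor windows in general. We use the large entries in each row of $\Gamma$ instead. By (9), there are few of them on every graph.

**Theorem 2.** *In the model of Section 1.1, let $0<\epsilon\le1$. Suitable versions of Algorithm 2 run in polynomial time and have the following guarantees.*

*(a) The risk satisfies*
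$$\mathcal R(\hat\beta)\le R^*+\sigma^2\big(\epsilon T+(2NK_{\rm L}\kappa/\epsilon)^CH\big).$$

*(b) With no dependence on $N$,*
$$\sum_t\mathbb E\min\big\{\sigma^{-2}\|X^t(\hat\beta^t-\beta^{*t})\|^2,\,1\big\}\le\epsilon T+(2K_{\rm L}\kappa/\epsilon)^CH.$$

*(c) Let $N,D>K_{\rm L}$. Suppose that, for every $t$, each submatrix of $K_{\rm L}+1$ columns of $X^t$ has smallest singular value at least $\mu_t>0$, and that $\sigma\le\nu\mu_t^2/(5\sqrt\kappa\|X^t\|)$. Let $z^t$ be the vector announced for vertex $t$. Then the expected number of vertices with $\{j:z_j^t>1/2\}\ne S_t$ is at most $\epsilon T+(2K_{\rm L}\kappa/\epsilon)^CH$.*

Part (c) also covers noiseless data. One adds artificial noise of the permitted size, finds $S_t$, and then solves for $\beta^t$ exactly. Poor conditioning then affects only the running time, and only logarithmically.

## 6. Temporally and Spatially Varying Structure

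On chains and grids, windows can be separated cheaply. This gives an error relative to the oracle risk and a much smaller additive term.

**Theorem 3.** *In the model of Section 1.1, let $0<\epsilon\le1$ and $\Theta=2\kappa K_{\rm L}NT/\epsilon$. Clipped versions of Algorithm 2 achieve the following in polynomial time.*

*(a) If $G$ is a box in $\mathbb Z^p$, then, with $C_p$ depending only on $p$,*
$$\mathcal R(\hat\beta)\le(1+\epsilon)R^*+C_p\,\sigma^2H\big(\kappa^{p/2}(N+K_{\rm L})\log^{p+1}\Theta+1/\epsilon\big).$$

*(b) If $G$ is a chain, then $\hat\beta^t$ can be computed from $(X^s,y^s)_{s\le t}$ alone, with*
$$\mathcal R(\hat\beta)\le(1+\epsilon)R^*_{\rm filt}+C\sigma^2H\,\kappa\,(N+K_{\rm L}+1/\epsilon)\log^3\Theta.$$

The correlation length of the coefficients is of order $\sqrt\kappa$. Thus $\kappa^{p/2}$ is roughly the number of vertices over which they remain correlated.

## 7. Conclusion

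Under the Gaussian model behind slowly varying regression, an efficient method can nearly match the oracle on every design, provided the support pattern has a short description relative to the size of the graph.

The results have limits. They concern in-sample prediction and assume known variance parameters. The estimator need not be sparse, although Theorem 2(c) gives conditions under which rounding recovers the supports. It does not solve the worst-case problem (1)–(2). The constants and the polynomial in Theorem 2 are large, and we report no experiments. We do not know whether the factor multiplying $H$ can be made polylogarithmic.

## Appendix A. Technical Proofs

For symmetric matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product. It is nonnegative on pairs of positive semidefinite matrices.

### A.1. Proof of Lemma 1

The expectation equals $\operatorname{tr}[A^{-1}(\Omega-2I+\Omega^{-1})]$. We have both $A^{-1}\preceq I$ and $A^{-1}\preceq\Omega$. Evaluating the trace in an eigenbasis of $\Omega$ bounds it by

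$$\sum_l\min(1,\omega_l)\frac{(\omega_l-1)^2}{\omega_l}=\sum_l\frac{(\omega_l-1)^2}{\max(1,\omega_l)}\le\rho(A,A^\circ).\qquad\square$$

### A.2. Proof of Lemma 2

Start with $a_j=2^{-\lceil\log_2(1+\operatorname{tr}M_j)\rceil}$, so that $\ell_j\le1$. While some $j$ has $a_j<1$ and $\ell_j<c_0r$, double $a_j$.

A doubling increases $A$, so no $\operatorname{tr}(A^{-1}M_{j'})$ increases. Hence $\ell_j$ at most doubles and the other $\ell_{j'}$ do not increase. The upper bound in (5) is preserved, and the lower bound is the stopping condition. The number of doublings follows from the starting point. $\square$

### A.3. Proof of Lemma 3

**Matrix inequalities.** Put $u=A^{-1/2}y$, $\tilde M_j=A^{-1/2}M_jA^{-1/2}$ and $B_j=a_j\tilde M_j$. Then $q_j=u^\top B_ju$ and $\ell_j=\operatorname{tr}B_j$. Define

$$B=\sum_{j\in S}B_j,\qquad\bar B=\sum_jw_jB_j=I-A^{-1},\qquad F=B-\bar B,\qquad P=\sum_{j\in S}(1-a_j)\tilde M_j.$$

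These satisfy

$$\Omega=A^{-1}+B+P=I+F+P.$$

Let $m=2c_0rk$ and $m'=c_0m$. By (5), $\operatorname{tr}B\le m$ and $\operatorname{tr}\bar B\le m$. We take $C_0$ large enough that (6) gives $L\ge9m'$ and $115m'e^{-L/(16m')}\le\alpha$.

If $a_j<1$, the rank bound and (5) give

$$a_j\operatorname{tr}\tilde M_j^2\ge a_j(\operatorname{tr}\tilde M_j)^2/r\ge c_0\operatorname{tr}\tilde M_j.$$

Dropping the cross terms in $\langle B,P\rangle$ and using $\bar B\preceq I$, we obtain

$$\langle B,P\rangle\ge c_0\operatorname{tr}P\ge c_0\langle\bar B,P\rangle. \tag{10}$$

Set $\Delta=\|F\|_F^2+\langle B,P\rangle$. Let $V$ be obtained from $\Omega-I$ by clipping its eigenvalues to $[-1,1]$. Comparing eigenvalue by eigenvalue for the first inequality,

$$\rho(A,A^\circ)\le2\langle V,F+P\rangle-\|V\|_F^2\le\|F\|_F^2+2\operatorname{tr}P\le\Delta. \tag{11}$$

Let $q_S=\sum_{j\in S}q_j$. When $y\sim\mathcal N(0,A^\circ)$, the vector $u$ has covariance $\Omega$. Writing $x=\mathbb Eq_S=\langle B,\Omega\rangle$, we have

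$$x\ge\|B\|_F^2+\langle B,P\rangle,\qquad\Delta\le x+m,\qquad\mathbb E\bar q\le2m+x/c_0. \tag{12}$$

The second inequality uses $\|F\|_F^2\le\|B\|_F^2+\|\bar B\|_F^2\le\|B\|_F^2+m$. The third uses $\langle\bar B,\Omega\rangle\le\operatorname{tr}\bar B+\operatorname{tr}B+\operatorname{tr}P$ and (10).

**A pointwise bound.** Since $g_j\ge-1$, we have $400\log(1+g_j/400)\ge g_j-g_j^2/400$. Write $g_j=h_j-\ell_j/L$ with $h_j\in[0,200]$. Then $g_j^2\le200h_j+\ell_j/L$ and $\sum_jw_jg_j\le\min(1,\bar q/L)$. Therefore, for every $y$,

$$\Pi\ge\frac12\min\Big\{200,\frac{q_S}{\max(L,\bar q)}\Big\}-\min\Big\{1,\frac{\bar q}L\Big\}-\frac{2m}L\ \ge-3. \tag{13}$$

**Case 1: $x\ge m'$.** Here $\mathbb E\bar q\le3x/c_0$. A positive semidefinite Gaussian quadratic form satisfies $\mathbb Eq_S^2\le3x^2$. The Paley–Zygmund and Markov inequalities give

$$\mathbb P(q_S\ge x/2)\ge1/12,\qquad\mathbb P(\bar q>72x/c_0)\le1/24.$$

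Since $c_0/144\ge200$, (13) yields

$$\mathbb E\Pi\ge\frac1{48}\min\Big\{200,\frac x{2L}\Big\}-\min\Big\{1,\frac{3x}{c_0L}\Big\}-\min\Big\{2,\frac{2x}{c_0L}\Big\}.$$

The right side is at least $1$ if $x\ge400L$, and at least $x/(100L)$ otherwise. As $\rho\le\Delta\le2x$, the claim follows.

**Case 2: $x<m'$.** Put $G_j=q_j-\ell_j$, $Z=q_S+\bar q$, and

$$Y=\frac{u^\top Fu-\operatorname{tr}F}L-\frac1{400L^2}\sum_{j\in S}G_j^2.$$

We always have $Y\le Z/L+1$. If $Z\le L$, then $g_j=G_j/L$ on $S$ and $g_j\le G_j/L$ everywhere, so $\Pi\ge Y$. If $Z>L$, then $\Pi\ge-3\ge Y-5Z/L$.

The positive semidefinite quadratic form $Z$ has mean at most $2m'$. Convexity therefore gives $\mathbb Ee^{Z/(8m')}\le\sqrt2$. Using $Z\le16m'e^{Z/(16m')}$, we get $\mathbb E[Z\mathbf1_{Z>L}]\le23m'e^{-L/(16m')}$. Hence

$$L\,\mathbb E\Pi\ge L\,\mathbb EY-\alpha. \tag{14}$$

By (10), the first term of $Y$ satisfies

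$$\mathbb E[u^\top Fu-\operatorname{tr}F]=\langle F,F+P\rangle\ge\Delta/2.$$

For the second term, (12) gives $\|B\|_F^2\le m'$ and $\langle B,P\rangle\le m'$. Thus

$$\sum_{j\in S}(\mathbb EG_j)^2=\sum_{j\in S}\langle B_j,F+P\rangle^2\le2\|B\|_F^2\|F\|_F^2+2\langle B,P\rangle^2\le2m'\Delta,$$

and

$$\sum_{j\in S}\operatorname{Var}G_j\le2\|B^{1/2}\Omega B^{1/2}\|_F^2\le2\big(\|B\|_F+\|B\|\,\|F\|_F+\langle B,P\rangle\big)^2\le6\|B\|_F^2+6m'\Delta.$$

It remains to bound $\|B\|_F$. Write $y=f+\xi$ with independent $f\sim\mathcal N(0,A^\circ-I)$ and $\xi\sim\mathcal N(0,I)$. The noise contributes $\|\bar B\|_F^2$ to the risk of $\bar By$ as an estimate of $f$. By Lemma 1 and (11), that risk is at most $R(A^\circ)+\Delta$. So

$$\|B\|_F^2\le2\|\bar B\|_F^2+2\|F\|_F^2\le2R(A^\circ)+4\Delta.$$

Altogether, $\sum_{j\in S}\mathbb EG_j^2\le12R(A^\circ)+L\Delta$. It follows that $L\,\mathbb EY\ge\Delta/4-R(A^\circ)/L$. Inequalities (11) and (14) finish the proof. $\square$

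### A.4. Proofs of Lemma 4 and Theorem 1

Let $w^i$ be the weights in round $i$. All vectors $v^i$ and $w^i$ have mass at most $k$.

Rescaling from mass $s>k$ to mass $k$ lowers $\sum_{j\in S^{(i)}}\log v^i_j$ by at most $k\log(s/k)\le s-k$, which is the decrease in mass. Therefore

$$\frac{\Pi_i}{400}\le\sum_{j\in S^{(i)}}\log\frac{v_j^i}{w_j^i}+\|w^i\|_1-\|v^i\|_1.$$

Since $\|w^i\|_1\le\|v^{i-1}\|_1+k/T$, the mass terms sum to at most $1+k$.

Suppose that feature $j$ is active in rounds $i_1<\dots<i_h$, and let $i_0=0$. Its logarithmic terms sum to

$$\log\frac{v_j^{i_h}}{v_j^0}+\sum_{l=1}^h\log\frac{v_j^{i_{l-1}}}{w_j^{i_l}}.$$

The first term is at most $\log(kD)$. By Step 1, a term of the sum is at most $1/T$ when $i_l=i_{l-1}+1$, and at most $\log(T(T+1))$ otherwise. By (7), the latter case occurs at most $K_{\rm L}+K_{\rm C}$ times over all features. Thus

$$\frac1{400}\sum_i\Pi_i\le1+2k+K_{\rm G}\log(kD)+2(K_{\rm L}+K_{\rm C})\log(2T)\le CH.$$

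This proves Lemma 4.

For Theorem 1, condition on the past and apply Lemma 3. Because $\Pi_i\in[-3,200]$, replacing the Gaussian law by the actual conditional law changes its mean by at most $203\,\mathrm{tv}_i$. Sum over $i$ and apply Lemma 4. $\square$

### A.5. Proof of Lemma 5

Keep only the active coordinates of $\beta$ and the corresponding columns of the designs. Let $\Sigma$ be the covariance of $\beta$ given $y_W$.

The diagonal block of $\Sigma^{-1}$ at $s$ is $\Lambda_s=Q_{ss}I+\mathbf1_{s\in W}(X^s)^\top X^s$. Its off-diagonal blocks have norm at most $\lambda$ on edges and vanish elsewhere. Moreover,

$$\|\Lambda_s^{-1}\|\le Q_{ss}^{-1},\qquad\|X^t\Lambda_t^{-1}\|\le\tfrac12Q_{tt}^{-1/2}\le\sqrt\kappa\,Q_{tt}^{-1}.$$

Expand $\Sigma$ in a block Neumann series and compare it term by term with (8). This proves convergence and gives $\|X^t\Sigma_{ts}\|\le\sqrt\kappa\,\Gamma_{ts}$.

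Let $J=O\setminus W$. The vector $y_O$ is a function of $y_W$, $\beta_J$ and independent noise. By orthogonality of martingale increments, the quantity in the lemma is at most

$$\mathbb E\big\|\mathbb E[f^t\mid y_W,\beta_J]-\mathbb E[f^t\mid y_W]\big\|^2=\operatorname{tr}\big(X^t\Sigma_{tJ}(\Sigma_{JJ})^{-1}\Sigma_{Jt}(X^t)^\top\big).$$

Since $J$ is disjoint from $W$, we have $(\Sigma_{JJ})^{-1}\preceq(\Sigma^{-1})_{JJ}\preceq\kappa I$. The trace is therefore at most $\kappa\sum_{s\in J}\|X^t\Sigma_{ts}\|_F^2$. Each of these blocks has rank at most $k$, which gives the result. $\square$

### A.6. Proof of Proposition 1

We use the following bound (Devroye et al. 2018, Theorem 1.1). For positive definite $\Sigma_1$ and $\Sigma_2$,

$$\mathrm{TV}\big(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\big)\le\tfrac32\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F. \tag{15}$$

**The supports satisfy (7).** A depth-first tour crosses each tree edge once in each direction. Along the tour, features therefore enter the support at most $K_{\rm L}+K_{\rm C}$ times. Passing to the anchors of one color cannot increase this count.

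**Each round is nearly Gaussian.** Let the past of round $i$ consist of the coefficients and noise on $W_i^-$. We claim that $\mathbb E\,\mathrm{tv}_i\le3\delta_i$. This is trivial if $\delta_i=1$, so assume $\delta_i<1$. The support is then constant on $W_i$, and only the features in $S_{t_i}$ matter.

The expected distance between the conditional and marginal laws of $\beta_{W_i}$ equals the distance between the joint law of $(\beta_{W_i},\beta_{W_i^-})$ and the product of its marginals. By (9) and (15), this is at most $\frac32\kappa\sqrt{2k}\|\Gamma_{W_iW_i^-}\|_F$.

Next, replace each marginal covariance $\Gamma^j_{W_iW_i}$ by $\Gamma_{W_iW_i}$. The differences are positive semidefinite with total trace $\gamma_i$, so this costs at most $\frac32\kappa\gamma_i$. Applying the designs and adding independent noise cannot increase total variation. This proves the claim, and Theorem 1 gives the first bound.

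**Comparison with the oracle.** A window with $\delta_i=1$ contributes at most $L$. For the other windows, let $f^\circ=(I-(A_i^\circ)^{-1})y_{W_i}$ and split the error into three parts.

First, Lemma 1 and the total variation bound give

$$\mathbb E\min\{\|\hat f_{U_i}-f^\circ_{U_i}\|^2,L\}\le\mathbb E\min\{\rho(A_i,A_i^\circ),L\}+3L\delta_i.$$

Second, let $A'$ be the actual covariance of $y_{W_i}$. By (9), $A'\preceq A_i^\circ$ and $A_i^\circ\succeq\kappa^{-1}\sum_{j\in S_{t_i}}X_jX_j^\top$. Lemma 1 then gives

$$\mathbb E\|f^\circ-\mathbb E[f_{W_i}\mid y_{W_i}]\|^2\le\rho(A_i^\circ,A')\le\operatorname{tr}\big((A_i^\circ)^{-1}(A_i^\circ-A')\big)\le\kappa\gamma_i\le\delta_i.$$

Third, Lemma 5 compares conditioning on $y_{W_i}$ with conditioning on $y_{O_i}$. Adding the three parts proves the second bound.

**Clipping.** The clipped fit $\tilde f$ is the projection of $\hat f_{U_i}$ onto a ball of radius $\sqrt L$. Let $f'=\mathbb E[f_{U_i}\mid y_{O_i}]$. The center of the ball differs from $f'$ by an orthogonal projection of $\mathbb E[\xi_{U_i}\mid y_{O_i}]$. Hence

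$$\|\tilde f-f'\|\le\min\{\|\hat f_{U_i}-f'\|,2\sqrt L\}+\big(\|\mathbb E[\xi_{U_i}\mid y_{O_i}]\|-\sqrt L\big)_+.$$

Since $L\ge4N|U_i|$, Jensen's inequality and Gaussian concentration bound the mean square of the last term by $2e^{-L/8}\le\alpha$. $\square$

### A.7. Proof of Theorem 2

It suffices to prove the bounds with $C\epsilon T$ in place of $\epsilon T$.

**The windows.** Take

$$r=\lceil k\kappa^2/\epsilon\rceil,\quad U_t=\{t\},\quad W_t=\{s:\Gamma_{ts}\ge1/r\},\quad O_t=[T],\quad\alpha=\epsilon,\quad L=C_0(rk/\epsilon)^2.$$

For part (a), add $4N$ to $L$ and clip. By (9), $t\in W_t$ and $|W_t|\le r$. By symmetry of $\Gamma$, each vertex lies in at most $r$ windows. Also,

$$k\kappa^2\sum_{s\notin W_t}\Gamma_{ts}^2\le k\kappa^2/r\le\epsilon,\qquad R(A_t^\circ)/L\le rk/L\le\epsilon.$$

**The coloring.** Use $\chi=r^2+\lceil k(L\kappa r/\epsilon)^2\rceil$ colors and process the windows in order. Intersections with earlier windows forbid at most $r^2$ colors. Among the others, choose the color that minimizes $\|\Gamma_{W_tW_t^-}\|_F^2$.

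Summed over all colors, this quantity is at most $r\sum_{s\in W_t}\sum_{s'}\Gamma_{ss'}^2\le r^2$. The chosen color therefore satisfies

$$\kappa\sqrt k\,\|\Gamma_{W_tW_t^-}\|_F\le\epsilon/L.$$

**Support changes.** Let $n_j$ be the number of edges leaving $V_j$, so that $\sum_jn_j\le K_{\rm C}$. Since $I-\Gamma\preceq\lambda\mathcal L$,

$$\sum_{s,t}\Gamma_{ts}\big(\mathbf1_{V_j}(t)-\mathbf1_{V_j}(s)\big)^2=2\,\mathbf1_{V_j}^\top(I-\Gamma)\mathbf1_{V_j}\le2\lambda n_j.$$

A window with nonconstant support contributes at least $1/r$ to one of these sums. There are thus at most $\kappa rK_{\rm C}$ such windows.

For $V=V_j$, the identity $Q\Gamma=I$ gives

$$\Gamma_{VV}-\Gamma^j_{VV}=-(Q_{VV})^{-1}Q_{VV^c}\Gamma_{V^cV}.$$

This matrix has rank at most $n_j$, and by (9) it lies between $0$ and $I$. Its trace is at most $n_j$. Hence $\sum_t\gamma_t\le rK_{\rm C}$ over the remaining windows.

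Combining these estimates,

$$\mathcal B\le\chi LH+2L\kappa rK_{\rm C}+4\epsilon T.$$

**Parts (a) and (b).** Part (b) follows from Proposition 1. Part (a) follows from its clipped version and the orthogonality identity

$$\mathcal R(\hat\beta)=R^*+\mathbb E\sum_t\|X^t(\hat\beta^t-\beta^{*t})\|^2.$$

There are $T$ rounds, each involving matrices of order at most $NT$. Lemma 2 gives the running time.

**Part (c).** By Proposition 1 and Markov's inequality, it suffices to prove recovery when $\rho(A_t,A_t^\circ)\le1/4$. In that case $\frac12A_t\preceq A_t^\circ\preceq\frac32A_t$. Restrict to the block of vertex $t$, omit the index $t$, and put $\theta=\Gamma_{tt}\ge1/\kappa$. The two blocks are

$$I+\theta\sum_jz_jx_jx_j^\top\quad\text{and}\quad I+\theta\sum_{j\in S}x_jx_j^\top.$$

In normalized units, the noise condition reads $\kappa\|X\|^2/\mu^4\le1/25$.

For $j\notin S$, choose a unit vector $\psi\perp X_S$ with $|\psi^\top x_j|\ge\mu$. Testing the two blocks on $\psi$ gives $\theta z_j\le2/\mu^2$, so $z_j\le2/25$.

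For $j\in S$, choose a unit vector $\psi\perp X_{S\setminus\{j\}}$ with $h=(\psi^\top x_j)^2\ge\mu^2$. Using the preceding bound for the inactive features,

$$\theta h\le\tfrac32\big(1+\theta z_jh+2\|X\|^2/\mu^2\big).$$

Therefore $z_j\ge2/3-3\kappa\|X\|^2/\mu^4>1/2$. $\square$

### A.8. Proof of Theorem 3

**Exponential decay.** Let $b=\lceil5\sqrt\kappa\log\Theta\rceil$. Chebyshev approximation gives a polynomial of degree less than $b$ that is within $2e^{-2b/\sqrt\kappa}\le2\Theta^{-10}$ of $1/x$ on $[1,\kappa]$. Apply it to $Q$ and to $Q_{V_jV_j}$, as in Demko et al. (1984). This shows that:

- $\Gamma_{ts}\le2\Theta^{-10}$ if $s$ and $t$ are at distance at least $b$;
- $|\Gamma_{ts}-\Gamma^j_{ts}|\le4\Theta^{-10}$ for $s\in V_j$, if $V_j$ contains the ball of radius $b$ about $t$.

**The windows.** Call a window *interior* if the support is constant within distance $b$ of it. Let $n_0$ be the number of other windows.

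For (a), the cores are the cells of a partition into cubes of side $b$, truncated at the far boundary. A window is a cell together with all cells touching it, and $O_i=[T]$. Color the cells by their coordinates modulo $4$. Then $\chi=4^p$, $r\le(3b)^p$ and $n_0\le5^pK_{\rm C}$.

For (b), use the natural order, with $U_t=\{t\}$, $W_t=\{t-b,\dots,t\}\cap[T]$ and $O_t=[t]$. Color $t$ modulo $\chi=2b+1$. Then $r\le b+1$ and $n_0\le3bK_{\rm C}$. The algorithm uses no future data.

In both cases, let $r=\max_i|W_i|$, $\alpha=1/T$, and

$$L=C_1\big(rk\log\Theta+N\max_i|U_i|+\chi/\epsilon\big)$$

for a large absolute constant $C_1$. Windows of one color are more than $b$ apart, and so are $U_i$ and $O_i\setminus W_i$. The decay bounds show that $\sum_i\delta_i\le n_0+1$ and that the last terms in $\mathcal B$ sum to at most $1$.

**The local oracle risks.** Consider the interior windows of one color, with union $W$. For each feature, compare its actual covariance on its active vertices in $W$ with the direct sum of the corresponding blocks $\Gamma_{W_iW_i}$. The difference has norm at most $4T\Theta^{-10}\le1/(2\kappa)$. By (9), the actual covariance is at least half the direct sum. Consequently,

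$$\operatorname{Cov}(f_W)\succeq\tfrac12\bigoplus_i(A_i^\circ-I).$$

The function $\phi(M)=\operatorname{tr}M(I+M)^{-1}$ is monotone and satisfies $\phi(M/2)\ge\phi(M)/2$. By eigenvalue interlacing, it does not increase on passing to a principal submatrix. Since $R^*=\phi(\operatorname{Cov}f)$, these windows have $\sum_iR(A_i^\circ)\le2R^*$. Every other window has $R(A_i^\circ)\le rk\le L$.

**Conclusion.** We have shown that

$$\mathcal B\le C\big(\chi LH+n_0L+\chi R^*/L\big).$$

For $C_1$ large, the last term contributes at most $\epsilon R^*$ to the bound of Proposition 1. The fit on $U_i$ is a function of $y_{O_i}$, so its risk is the oracle's risk plus its mean squared distance from the oracle. Substituting $b$, $L$, $\chi$ and $n_0$ proves (a). It also proves (b), because $R^*\le R^*_{\rm filt}$. $\square$
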